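# A FOURTH MOMENT THEOREM FOR MEANS OF NORMALIZED RANDOM MEASURES WITH INDEPENDENT INCREMENTS

Claude

*Autonomous unpublished manuscript*

We study when a normalized random measure with independent increments (NRMI) without fixed atoms is determined by a few moments of its means. If the distribution of the jump size given the jump location forms a complete family, then any sequence of NRMIs converges in law to the given one as soon as the fourth moments of the means of bounded continuous functions converge. The same holds for the Dirichlet, normalized stable and normalized positive Linnik processes. Among homogeneous NRMIs whose Lévy measure has a support with an accumulation point in $(0,+\infty)$, these are the only ones determined by fourth moments, and none is determined by third moments. Two examples illustrate the results.

*AMS subject classifications.* Primary 62F15; secondary 60G57, 62E10.

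*Key words and phrases.* Completeness, Dirichlet process, fourth moment theorem, Lévy measure, means of random probability measures, normalized random measure with independent increments.

**1. Introduction.** This paper is about recovering an NRMI $\tilde\varphi$ from its means $\tilde\varphi(f)=\int f\,d\tilde\varphi$. Regazzini, Lijoi and Prünster (2003) introduced these priors and obtained the law of a mean from the Lévy intensity. We go in the opposite direction. Say that $\tilde\varphi$ has the *fourth moment property* if every sequence of NRMIs satisfying

$$E[\tilde\varphi_m(f)^4]\to E[\tilde\varphi(f)^4]\qquad\text{for all bounded continuous } f \tag{1}$$

converges in law to $\tilde\varphi$. The intensities of the $\tilde\varphi_m$ are arbitrary. For $\tilde\varphi$ without fixed atoms, we reach two conclusions:

1. The property holds whenever the distribution of the jump size, given the jump location, forms a complete family.
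2. Among homogeneous NRMIs whose Lévy measure has a support with an accumulation point in $(0,+\infty)$, it holds exactly for the Dirichlet, normalized stable and normalized positive Linnik processes. No member of this homogeneous class is determined by third moments.

Condition (1) says only that the law of the first four observations converges. When the property holds, that law therefore fixes the whole prior among all NRMIs, and with it the Lévy intensity up to scale. The first conclusion covers normalized extended gamma and beta processes whose parameter has a distribution that is not purely atomic. The priors it covers are dense in total variation among NRMIs without fixed atoms. The second conclusion shows, for instance, that an NRMI whose first four observations follow the Pólya urn with a diffuse base measure is a Dirichlet process.

Most work on means, from Cifarelli and Regazzini (1990) to James, Lijoi and Prünster (2010), treats the direct problem. The inverse problem in Gaffi, Lijoi and Prünster (2025) and Dolera and Favaro (2026) is to find the base measure when the law of the weights is given. Pitman (2018) shows that the laws of all means together encode the weights, and Catalano and Lavenant (2023) study identifiability of the intensity from the full law of an NRMI. The characterizations of gamma and Dirichlet laws in Lukacs (1955), Kotlarski (1967), Fabius (1973), James, Lijoi and Prünster (2006) and Nacu (2006) assume independence properties, entire distributions or identities at all sample sizes.

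Our terminology follows the theorem of Nualart and Peccati (2005) on Wiener chaos. The closest arguments are those of Vandermeulen and Scott (2019) and Newman (2026). They use the vanishing of an expected square to show that four observations determine an exchangeable sequence, under linear independence or completeness of the sampling distributions. The Dirichlet process is not rigid in that sense, since the law of its weights can be tilted while any finite list of expectations is preserved. Here completeness concerns the Lévy intensity, and the squares are integrated over the auxiliary scale variable of James, Lijoi and Prünster (2009). Our converse starts from a principle used for graphons by Lovász and Szegedy (2011): if finitely many functionals determine an object, their differentials at that object are linearly dependent.

Section 2 sets up a calculus for the moments of means. Complete intensities are treated in Section 3 and homogeneous ones in Section 4. Section 5 contains the examples, and the propositions are proved in the Appendix.

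**2. Preliminaries and basic definitions.** Let $\nu$ be a measure on $\mathbb R\times(0,+\infty)$ of infinite total mass, with $\int(1\wedge v)\,\nu(dx\,dv)<+\infty$. If $(Z_i,J_i)$ are the points of a Poisson process with intensity $\nu$, then $T=\sum_iJ_i$ is almost surely positive and finite, and

$$\tilde\varphi=\sum_i\frac{J_i}{T}\,\delta_{Z_i}$$

is the NRMI with intensity $\nu$. Its *base measure* is $P_0=E[\tilde\varphi]$. It has *no fixed atoms* if $P_0$ is diffuse, and it is *homogeneous* if $\nu=P_0\otimes\rho$ for a Lévy measure $\rho$. Convergence in law refers to the weak topology, and $C_b$ is the space of bounded continuous functions on $\mathbb R$.

To generate observations, draw labels $I_1,I_2,\dots$ independently from the weights $J_i/T$ and put $X_j=Z_{I_j}$. Let $\Pi_n$ be the partition of $\{1,\dots,n\}$ by equal labels. By polarization, the moments $E[\tilde\varphi(f)^n]$, $f\in C_b$, determine the law of $(X_1,\dots,X_n)$, and their convergence is equivalent to weak convergence of that law. We call $\tilde\varphi$ *$n$-determined* if every NRMI with the same $n$th moments has the same law. The fourth moment property implies 4-determinacy.

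For $u>0$, $k\ge1$ and bounded measurable $f$, put

$$\psi(u)=\int(1-e^{-uv})\,\nu(dx\,dv),\qquad \tau_k[f](u)=\int f(x)(uv)^ke^{-uv}\,\nu(dx\,dv).$$

Write $\tau_k=\tau_k[1]$, $w=\tau_1$ and $D=u\,d/du$. The function $\psi$ is analytic and increases from $0$ to $+\infty$, and

$$D\psi=w,\qquad D\tau_k[f]=k\tau_k[f]-\tau_{k+1}[f],\qquad \sum_{k\ge1}\frac{\tau_k}{k!}=\psi. \tag{2}$$

Let $\mathscr A$ be the algebra of polynomials without constant term in the symbols $\tau_k[f]$, $f\in C_b$. Give $\tau_k[f]$ *weight* $k$. The weight of a polynomial is the largest total weight of its monomials. By (2), $D$ acts on $\mathscr A$ as a derivation that raises weights by at most one. An intensity turns each $Q\in\mathscr A$ into a function of $u$, and we set

$$\langle Q\rangle=\int_0^{+\infty}Q(u)\,\mu(du),\qquad \mu(du)=e^{-\psi(u)}\frac{du}{u}.$$

Let $\pi$ be a partition of $\{1,\dots,n\}$ with blocks $B_1,\dots,B_k$ of sizes $n_1,\dots,n_k$. The identity $(n-1)!\,T^{-n}=\int_0^\infty u^{n-1}e^{-uT}du$ and the multivariate Mecke formula give

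$$E\Big[\mathbb 1_{\{\Pi_n=\pi\}}\prod_{j=1}^kf_j(X_{\min B_j})\Big]=\frac{\langle\tau_{n_1}[f_1]\cdots\tau_{n_k}[f_k]\rangle}{(n-1)!} \tag{3}$$

for bounded measurable $f_j$. This formula is well known; see Pitman (2003) and James, Lijoi and Prünster (2009). When all $f_j=1$, its value is denoted by $p(n_1,\dots,n_k)$. We use three facts repeatedly.

(a) For $Q\in\mathscr A$, the integral $\langle Q\rangle$ converges absolutely and is bounded by a constant that does not depend on $\nu$. Moreover, $\langle w\rangle=1$.

(b) For $Q,R\in\mathscr A$, one has $|\langle QR\rangle|\le C_R\langle Q^2\rangle^{1/2}$, with $C_R$ independent of $\nu$.

(c) For $Q\in\mathscr A$ and any polynomial $R$, possibly with a constant term, $\langle (DQ)R\rangle=\langle Q(wR-DR)\rangle$.

Fact (a) follows from (3), and (b) from (a) and the Cauchy–Schwarz inequality. Fact (c) is integration by parts. There are no boundary terms, because $|\tau_k[f]|\le k!\,\psi\sup|f|$.

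The next proposition links the means to this calculus. The functional associated with $\tilde\varphi_m$ is written $\langle\cdot\rangle_m$.

PROPOSITION 1. *Let $\tilde\varphi$ be an NRMI without fixed atoms and let $(\tilde\varphi_m)$ be any sequence of NRMIs.*

(i) *If $E[\tilde\varphi_m(f)^n]\to E[\tilde\varphi(f)^n]$ for all $f\in C_b$, then $\langle Q\rangle_m\to\langle Q\rangle$ for every $Q\in\mathscr A$ of weight at most $n$.*

(ii) *If $\langle Q\rangle_m\to\langle Q\rangle$ for every $Q\in\mathscr A$, then $\tilde\varphi_m$ converges in law to $\tilde\varphi$.*

(iii) *The law of $\tilde\varphi$ determines $\nu$ up to a dilation $v\mapsto cv$ of the jumps.*

**3. A fourth moment theorem for complete intensities.** Call $\nu$ *complete* if $h=0$ is the only real-analytic function on $(0,+\infty)$ such that $(x,v)\mapsto h(v)$ is $\nu$-integrable and

$$\int_{A\times(0,+\infty)}h(v)\,\nu(dx\,dv)=0\qquad\text{for every Borel set }A. \tag{4}$$

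If $\nu(dx\,dv)=\alpha(dx)\rho_x(dv)$, this is the usual statistical completeness of the family $(\rho_x)$, required only for analytic statistics.

PROPOSITION 2. *Every NRMI with a complete intensity and without fixed atoms has the fourth moment property.*

It is enough that the jump sizes vary suitably on an arbitrarily small part of the space. To see this, take any $\tilde\varphi$ without fixed atoms. There are uncountably many disjoint Cantor sets in $\mathbb R$, so one of them, say $N$, is $P_0$-null. Let $\lambda$ be a diffuse probability on $N$, and add to $\nu$ the measure $\varepsilon\lambda(dx)\delta_{e^x}(dv)$. Applied to subsets of $N$, condition (4) now gives $h(e^x)=0$ for $\lambda$-almost every $x$, whence $h=0$. The added Poisson process is empty with probability $e^{-\varepsilon}$. Thus *every NRMI without fixed atoms lies within $\varepsilon$, in total variation, of one with the fourth moment property.*

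The property also has a direct statistical use. Suppose that $M$ groups are governed by independent copies of $\tilde\varphi$ and that only four observations are available from each group. Among all NRMIs, choose one whose law of $(X_1,\dots,X_4)$ minimizes, up to $1/M$, the bounded Lipschitz distance to the empirical law of the $M$ quadruples. The fitted laws of $(X_1,\dots,X_4)$ converge almost surely to the true one. If $\tilde\varphi$ has the fourth moment property, the fitted prior therefore converges almost surely to the true prior.

**4. The homogeneous case.** A homogeneous intensity is never complete, since (4) then imposes a single linear condition on $h$. Nevertheless, the fourth moment property holds for the Laplace exponents

$$\psi(u)=\theta\log(1+cu^\sigma),\quad 0<\sigma\le1,\qquad\text{and}\qquad\psi(u)=cu^\sigma,\quad 0<\sigma<1, \tag{5}$$

where $\theta,c>0$. The first is that of the positive Linnik subordinator, and for $\sigma=1$ it yields the Dirichlet process with parameter $\theta P_0$. The second yields the normalized stable process. Both satisfy

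$$Dw=\sigma w-\kappa w^2, \tag{6}$$

with $\kappa=1/\theta$ and $\kappa=0$, respectively.

PROPOSITION 3. *A homogeneous NRMI with diffuse base measure and Laplace exponent as in* (5) *has the fourth moment property.*

For the Dirichlet process, (6) reads $\tau_2=w^2/\theta$. Hence, by (3) and the Cauchy–Schwarz inequality, every homogeneous NRMI satisfies

$$p(2,1,1)^2\le p(2,2)\,p(1,1,1,1),$$

with equality only for Dirichlet processes. The proof of Proposition 3 also gives a quantitative version. Put $\theta=p(1,1)/p(2)$ and

$$\Delta=p(2,2)-2\theta^{-1}p(2,1,1)+\theta^{-2}p(1,1,1,1)\ge0.$$

Then each partition probability at sample size $n$ differs from its value under the Dirichlet process of mass $\theta$ by at most $C(\theta,n)\sqrt\Delta$.

We turn to the converse.

PROPOSITION 4. *Let $\tilde\varphi$ have intensity $P_0\otimes\rho$, where $P_0$ is diffuse and the support of $\rho$ has an accumulation point in $(0,+\infty)$. Then $\tilde\varphi$ is not $3$-determined. Moreover, the following conditions are equivalent*:

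(i) *$\tilde\varphi$ has the fourth moment property.*

(ii) *$\tilde\varphi$ is $4$-determined.*

(iii) *$\psi$ is one of the functions in* (5).

*When they fail, a continuum of homogeneous NRMIs with distinct laws share the law of $(X_1,\dots,X_4)$ with $\tilde\varphi$.*

Within the homogeneous class, two means can replace all of them. If $m_k$ is the $k$th central moment of $f$ under $P_0$, then (3) shows that the second, third and fourth central moments of $\tilde\varphi(f)$ are

$$m_2\,p(2),\qquad m_3\,p(3),\qquad m_4\,p(4)+3m_2^2\,p(2,2). \tag{7}$$

By the consistency of $\Pi_1,\dots,\Pi_4$, the numbers $p(2),p(3),p(4),p(2,2)$ determine the law of $\Pi_4$. They can be recovered from (7) for two functions of different kurtosis, at least one of which is skewed. This gives the following characterization.

COROLLARY. *Let $\tilde\varphi$ be a homogeneous NRMI with diffuse base measure. Let $a=P_0(A)$ and $b=P_0(B)$ lie in $(0,1)$, with $b\notin\{a,1-a\}$. If $\tilde\varphi(A)$ and $\tilde\varphi(B)$ both have beta distributions, then $\tilde\varphi$ is a Dirichlet process.*

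Indeed, the means and variances force both beta laws to be those of the Dirichlet process with parameter $\theta P_0$, where $\theta=1/p(2)-1$. The kurtosis of $\mathbb 1_A$ is $1/\{a(1-a)\}-3$, which differs from that of $\mathbb 1_B$, and at least one of $a,b$ differs from $1/2$. So the two priors have the same law of $(X_1,\dots,X_4)$, and Proposition 3 applies. One set is not always enough: for the normalized $1/2$-stable process and $a=1/2$, formula (10) of Regazzini, Lijoi and Prünster (2003) gives the arcsine law.

Three questions are left open. We do not classify homogeneous NRMIs whose Lévy measure has discrete support in $(0,+\infty)$. Nor do we classify intensities that are neither complete nor homogeneous. Finally, we do not know whether third moments can suffice for a complete intensity.

**5. Two illustrative examples.** Throughout this section, $\alpha$ is a finite diffuse measure. We say that a function $b$ is *nondiscrete* if the image of $\alpha$ under $b$ is not purely atomic. Such a function takes uncountably many values on every set of full $\alpha$-measure.

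5.1. *Exponential families of jump distributions.* Consider an intensity of the form

$$\nu(dx\,dv)=a(x)\,e^{-b(x)s(v)}\,\alpha(dx)\rho(dv).$$

Assume that $a>0$, that $b$ is nondiscrete, that $s$ is measurable and injective, and that the support of $\rho$ has an accumulation point in $(0,+\infty)$.

If $h$ satisfies (4), then $H(c)=\int h(v)e^{-cs(v)}\rho(dv)$ converges absolutely and vanishes at $c=b(x)$ for almost every $x$. The set of absolute convergence is an interval, and $H$ is analytic in its interior. Having uncountably many zeros, $H$ vanishes there identically. Uniqueness of Laplace transforms and injectivity of $s$ give $h=0$ on the support of $\rho$, and so everywhere. Thus $\nu$ is complete and Proposition 2 applies.

This covers the normalizations of the following processes, whenever the indicated parameter is nondiscrete:

1. The extended gamma process of Dykstra and Laud (1981), with jump density $v^{-1}e^{-b(x)v}$.
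2. The beta process of Hjort (1990), with jump density $b(x)v^{-1}(1-v)^{b(x)-1}$ on $(0,1)$.
3. The stable process of variable index, with jump density $v^{-1-b(x)}$.

5.2. *The generalized Dirichlet process.* Let

$$\nu(dx\,dv)=\alpha(dx)\,(1-e^{-\gamma(x)v})\,\rho_0(dv),\qquad \rho_0(dv)=\frac{e^{-v}}{v(1-e^{-v})}\,dv,$$

with $\gamma$ positive and bounded. For constant $\gamma$, this is the first example of Regazzini, Lijoi and Prünster (2003). In that case $\psi'(0+)$ is finite, so $\psi$ can belong to (5) only if the jump density is a multiple of $v^{-1}e^{-v/c}$. This happens only for $\gamma=1$. By Proposition 4, the prior is not 4-determined for any other constant $\gamma$.

Suppose instead that $\gamma$ is nondiscrete. If $h$ satisfies (4), then $\int|h|(1\wedge v)\,d\rho_0<+\infty$. The function $c\mapsto\int h(v)(1-e^{-cv})\rho_0(dv)$ is analytic on $(0,+\infty)$ and has uncountably many zeros. Its derivative, which is the Laplace transform of $vh(v)\rho_0(dv)$, therefore vanishes, and $h=0$. Letting $\gamma$ vary with the location in this way thus restores the fourth moment property.

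## APPENDIX

PROOF OF PROPOSITION 1. (i) The hypothesis gives weak convergence of the law of $(X_1,\dots,X_n)$. We must show that observations with different labels do not merge in the limit.

Fix $\varepsilon>0$ and split $\mathbb R$ into finitely many intervals $A$ with $P_0(A)<\varepsilon$. Let $\Pi_n'$ group the indices whose observations fall in the same interval. Consider any NRMI whose base measure gives each interval mass less than $\varepsilon$. This includes $\tilde\varphi$, and $\tilde\varphi_m$ for large $m$. Let $\psi_A$ be the part of $\psi$ that comes from $A\times(0,+\infty)$. By (3), for every $u$,

$$\varepsilon>\langle\tau_1[\mathbb 1_A]\rangle=\int_0^{+\infty}e^{-\psi}\,d\psi_A\ge e^{-\psi(u)}\psi_A(u)\ge e^{-\psi(u)}\tau_1[\mathbb 1_A](u).$$

Also $\tau_1[\mathbb 1_A]\le\psi$ and $\sum_A\tau_1[\mathbb 1_A]=w$. Using (3) and the substitution $y=\psi(u)$, we obtain

$$P\{\Pi_n\ne\Pi'_n\}\le\binom n2\sum_A\langle\tau_1[\mathbb 1_A]^2\rangle\le\binom n2\int_0^{+\infty}\min(y,\varepsilon e^y)\,e^{-y}\,dy.$$

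The bound tends to zero with $\varepsilon$.

Replace $\Pi_n$ by $\Pi_n'$ on the left of (3), with $f_j\in C_b$. The integrand becomes a bounded function of $(X_1,\dots,X_n)$ that is almost surely continuous under the limit law, so its expectation converges. Letting $\varepsilon\downarrow0$ proves the claim for monomials of weight $n$. Smaller weights follow by taking marginals.

(ii) Summing (3) over $\pi$ shows that all moments of $\tilde\varphi_m(f)$ converge to those of $\tilde\varphi(f)$. These variables are uniformly bounded, so they converge in law. Convergence in law of the means of all $f\in C_b$ is equivalent to convergence in law of the random measures [Kallenberg (2017), Theorem 4.19].

(iii) Let $\nu^*$ generate the same law as $\nu$. By (i), the two intensities give the same functional $\langle\cdot\rangle$. Choose $U$ so that $\psi(U)$ is standard exponential. Then $E[Q(U)]=\langle wQ\rangle$ for $Q\in\mathscr A$.

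Take a countable measure-determining family of functions $f\in C_b$. Each $\tau_k[f](U)$ is bounded by a multiple of $\psi(U)$, so the law of the sequence $(\tau_k[f](U))_{k,f}$ is determined by its mixed moments. It is therefore the same for both intensities. In particular, there are $u,u^*>0$ such that $\tau_k[f](u)=\tau_k^*[f](u^*)$ for all $k$ and all $f$ in the family. For $0<s<1$,

$$\int f(x)\,uv\,e^{-suv}\,\nu(dx\,dv)=\sum_{k\ge1}\frac{(1-s)^{k-1}}{(k-1)!}\,\tau_k[f](u),$$

and the same holds for $\nu^*$ and $u^*$. By uniqueness of Laplace transforms, the image of $\nu$ under $v\mapsto uv$ equals the image of $\nu^*$ under $v\mapsto u^*v$. □

PROOF OF PROPOSITION 2. We first show that $\{\tau_1[f]:f\in C_b\}$ is dense in $L^2(\mu)$. Let $g\in L^2(\mu)$ be orthogonal to this linear space, and put

$$h(v)=v\int_0^{+\infty}g(u)e^{-\psi(u)}e^{-uv}\,du.$$

By the Cauchy–Schwarz inequality, the integral converges absolutely for $v>0$, so $h$ is analytic. Moreover, $\int|h|\,d\nu\le\int|g|w\,d\mu<+\infty$. Fubini's theorem gives

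$$\int f(x)h(v)\,\nu(dx\,dv)=\int g\,\tau_1[f]\,d\mu=0,\qquad f\in C_b.$$

Thus (4) holds, $h=0$ by completeness, and $g=0$.

Now assume (1). By Proposition 1(i), $\langle Q\rangle_m\to\langle Q\rangle$ when $Q$ has weight at most four. Suppose this is known for weights below some $n\ge5$, and consider a monomial of weight $n$. By (2) and (c), every intensity satisfies

$$\langle\tau_k[f]R\rangle=\big\langle\tau_{k-1}[f]\,\{(k-1)R+DR-wR\}\big\rangle,\qquad k\ge2.$$

The right side involves weights no larger than the left. Applying this identity repeatedly to a factor with $k\ge3$, we reduce the problem to monomials $qR$ in which

$$q=\tau_2[f]\qquad\text{or}\qquad q=\tau_1[f]\,\tau_1[f'],$$

and $R$ has weight at most $n-2$. If $R$ is constant there is nothing to prove, so let $R\in\mathscr A$.

Given $\varepsilon>0$, density provides $f_0\in C_b$ with $\langle(q-\tau_1[f_0])^2\rangle<\varepsilon^2$. This square has weight four. Hence the same inequality holds for $\langle\cdot\rangle_m$ when $m$ is large, and (b) gives

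$$|\langle qR\rangle_m-\langle qR\rangle|\le2C_R\,\varepsilon+|\langle\tau_1[f_0]R\rangle_m-\langle\tau_1[f_0]R\rangle|.$$

The last term tends to zero, because $\tau_1[f_0]R$ has weight at most $n-1$. Since $C_R$ does not depend on $\varepsilon$, the induction is complete. Proposition 1(ii) finishes the proof. □

PROOF OF PROPOSITION 3. Assume (1), and let $q$ be any of the polynomials

$$\tau_1[f]-P_0(f)\,w\quad(f\in C_b),\qquad Dw-\sigma w+\kappa w^2.$$

Each has weight at most two and vanishes identically under the limiting intensity. Proposition 1(i) gives $\langle q\rangle_m\to0$ and $\langle q^2\rangle_m\to0$. By (b), $\langle qR\rangle_m\to0$ for every polynomial $R$, with or without constant term. By (c), the same is true with $D^jq$ in place of $q$.

Let $\mathscr J$ be the ideal generated by all the $D^jq$. We have shown that $\langle Q\rangle_m\to0=\langle Q\rangle$ for $Q\in\mathscr J$. By (2), every element of $\mathscr A$ is congruent modulo $\mathscr J$ to a polynomial in $w$ without constant term. It remains to treat the powers of $w$. Fact (c) gives

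$$\langle w^{k+1}\rangle_m=\langle D(w^k)\rangle_m=k\sigma\langle w^k\rangle_m-k\kappa\langle w^{k+1}\rangle_m+o(1).$$

The limiting intensity satisfies this recursion exactly. Since $\langle w\rangle_m=1$ and $1+k\kappa>0$, induction yields $\langle w^k\rangle_m\to\langle w^k\rangle$ for all $k$. Proposition 1(ii) applies.

For the quantitative statement in Section 4, take $q=\tau_2-w^2/\theta$. The choice of $\theta$ gives $\langle q\rangle=0$, and $\langle q^2\rangle=6\Delta$. The same computation then applies, with every error bounded by a multiple of $\sqrt\Delta$ that depends only on $\theta$ and the monomial. □

PROOF OF PROPOSITION 4. Proposition 3 gives (iii) ⇒ (i), and (i) ⇒ (ii) is immediate. For the remaining assertions we perturb $\rho$ and keep $P_0$ fixed. Dots denote the action of $D$.

*Step 1: Perturbation.* In the homogeneous case $\tau_k[f]=P_0(f)\tau_k$, and $\tau_k$ is a linear combination of $w,\dots,D^{k-1}w$. By (c),

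$$\langle w^j\dot w\rangle=\frac{\langle w^{j+2}\rangle}{j+1},\qquad\langle w\ddot w\rangle=\langle w^2\dot w\rangle-\langle\dot w^2\rangle,\qquad\langle D^{j+1}w\rangle=\langle wD^jw\rangle.$$

So, by (3), the law of $(X_1,\dots,X_4)$ depends on $\rho$ only through

$$\langle w^2\rangle,\qquad\langle w^3\rangle,\qquad\langle w^4\rangle,\qquad\langle\dot w^2\rangle. \tag{A.1}$$

The law of $(X_1,X_2,X_3)$ depends only on the first two of these.

Choose a compact interval $K\subset(0,+\infty)$ such that $\rho|_K$ has infinite support. Consider the Lévy measures $(1+\sum_iz_ig_i)\rho$, where $g_1,\dots,g_6$ are bounded and vanish off $K$. For small $z$, the perturbed $\psi$ and $\tau_k$ lie between one half and twice their original values, and their $z$-derivatives are bounded by multiples of those values. Since $\tau_2^2\le w\tau_3\le6w\psi$, the integrands in (A.1) and their $z$-derivatives are bounded by $Cw(1+\psi)^4e^{-\psi/2}$. This is integrable with respect to $du/u$, so the quantities (A.1) are continuously differentiable in $z$.

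The derivatives of $\psi(1)$ and of (A.1) in the direction $g\rho$ are five linear forms in $g\in L^\infty(\rho|_K)$. Suppose they are linearly independent. Choose linearly independent $g_1,\dots,g_6$ on whose span they have rank five. The implicit function theorem gives a curve of distinct Lévy measures through $\rho$ along which all five quantities are constant. As $\psi$ is strictly increasing and $\psi(1)$ is fixed, none of these measures is a dilation of another. By Proposition 1(iii), the corresponding priors have distinct laws. The same argument applies to three observations, using $\psi(1)$, $\langle w^2\rangle$ and $\langle w^3\rangle$.

It therefore suffices to prove two things: the last three forms are always independent, and dependence of the five forms implies (5).

*Step 2: The Euler–Lagrange equation.* Suppose the five forms are dependent. The derivative of $\psi(1)$ is not the zero form. Hence there are a nonzero polynomial

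$$L=a\dot w^2+b_2w^2+b_3w^3+b_4w^4$$

and a constant $c_0$ such that the derivative of $\langle L\rangle$ is $c_0$ times that of $\psi(1)$.

The variation of $\psi$ in the direction $g\rho$ is $\chi(u)=\int(1-e^{-uv})g(v)\rho(dv)$. Writing $L_w$ and $L_{\dot w}$ for partial derivatives, the variation of $\langle L\rangle$ is

$$\int_0^{+\infty}\big(L_wD\chi+L_{\dot w}D^2\chi-L\chi\big)e^{-\psi}\frac{du}u=-\int_0^{+\infty}\chi\,\mathcal E\,\frac{du}u,$$

where

$$\mathcal E=Le^{-\psi}+D(L_we^{-\psi})-D^2(L_{\dot w}e^{-\psi}).$$

The boundary terms vanish as in (c). Since $\mathcal E e^{\psi}\in\mathscr A$, fact (a) shows that $\eta(du)=\mathcal E\,du/u+c_0\delta_1(du)$ is a finite signed measure. As $g$ is arbitrary, $\int(1-e^{-uv})\eta(du)=0$ for all $v$ in the support of $\rho|_K$. By analyticity this holds for all $v>0$. Therefore $\eta=0$, and in particular $\mathcal E=0$.

Put

$$H=w\{L_we^{-\psi}-D(L_{\dot w}e^{-\psi})\}+(\dot wL_{\dot w}-L)e^{-\psi}.$$

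Direct differentiation gives $DH=w\mathcal E=0$, and $H(0+)=0$. Thus $H=0$, which reads

$$a\,(2w\ddot w-\dot w^2-2w^2\dot w)=w^2R(w),\qquad R(s)=b_2+2b_3s+3b_4s^2. \tag{A.2}$$

The function $w$ is positive and tends to zero at the origin, so it is not constant. If $a=0$, then (A.2) forces $R=0$ and hence $L=0$, a contradiction. This proves that $\tilde\varphi$ is not 3-determined, and allows us to take $a=1$.

*Step 3: The function $w$ is increasing.* Use $y=\psi(u)\in(0,+\infty)$ as the independent variable, with primes for $y$-derivatives. Then $D=w\,d/dy$ and $w'=1-\tau_2/w<1$. Equation (A.2) becomes

$$2ww''+(w')^2-2ww'=R(w). \tag{A.3}$$

Let $V(s)=\int_0^sR(r)\,dr$ and $G=w(w')^2-V(w)$. By (A.3), $G'=2w(w')^2$. Since $w$ is analytic and nonconstant, $G$ is strictly increasing.

Suppose $w$ has a local maximum at $y_1$. Every $s\in(0,w(y_1)]$ is a value of $w$ at some $y\le y_1$, and so $-V(s)\le G(y_1)$. Choose $y_2>y_1$ with $w(y_2)<w(y_1)$ and $w'(y_2)<0$. For $y\ge y_2$, as long as $w(y)\le w(y_1)$,

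$$w(w')^2=G(y)+V(w)\ge G(y_2)-G(y_1)>0.$$

It follows that $w'$ stays negative and that $(w^{3/2})'$ is bounded above by a negative constant on $[y_2,+\infty)$. This contradicts $w>0$.

Thus $w$ has no local maximum, and $w(0+)=0$ gives $w'\ge0$. At a zero of $w'$ we would also have $w''=0$ and, by (A.3), $R(w)=0$. Uniqueness for (A.3) would then make $w$ constant. Hence $0<w'<1$.

*Step 4: Identification of $w$.* Let $\bar w\in(0,+\infty]$ be the limit of $w$ at infinity, and write $w'=F(w)$. On $(0,\bar w)$ we have $0<F<1$, and (A.3) becomes

$$\frac{d}{ds}\{sF(s)^2\}=2sF(s)+R(s). \tag{A.4}$$

The integral $\int_0^sdr/F(r)$ is the value of $y$ at which $w=s$. It is finite for $s<\bar w$ and diverges as $s\uparrow\bar w$. Integrating (A.4) from zero gives

$$sF(s)^2=V(s)+2\int_0^srF(r)\,dr. \tag{A.5}$$

In particular $F(0+)^2=b_2$, so $b_2=\sigma^2$ for some $\sigma\in[0,1]$.

Set $\ell(s)=\sigma(1-s/\bar w)$, with $s/\bar w=0$ when $\bar w=+\infty$, and

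$$R_0(s)=\frac{d}{ds}\{s\ell(s)^2\}-2s\ell(s).$$

We claim that $R(s)-R_0(s)=c_1s(1-s/\bar w)$ for a constant $c_1$. Both polynomials have degree at most two and equal $\sigma^2$ at zero.

If $\bar w<+\infty$, then $F(\bar w-)$ exists by (A.5), and divergence of $\int dr/F$ forces it to be zero. By (A.4), the derivative of $sF^2$ then tends to $R(\bar w)$. A positive value is incompatible with $F>0$. A negative value would make $F(s)$ of order $(\bar w-s)^{1/2}$, and $1/F$ would be integrable. So $R(\bar w)=0=R_0(\bar w)$, which proves the claim in this case. If $\bar w=+\infty$, then (A.5) gives $V(s)=O(s^2)$. Thus $R$ and $R_0$ are affine, and the claim follows again.

By (A.4), the function $Y(s)=s\{F(s)^2-\ell(s)^2\}$ satisfies

$$\frac{dY}{ds}=\frac{2Y}{F+\ell}+c_1s\Big(1-\frac s{\bar w}\Big),\qquad Y(0+)=0.$$

The coefficient $2/(F+\ell)$ is positive and integrable near zero. Variation of constants shows that $Y=0$ if $c_1=0$, and that in all cases

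$$|Y(s)|\ge|c_1|\int_0^sr\Big(1-\frac r{\bar w}\Big)dr.$$

If $\bar w<+\infty$, then $Y(\bar w-)=0$. If $\bar w=+\infty$, then $|Y(s)|\le s$. Either way $c_1=0$, and so $F=\ell$.

Since $0<F<1$, we have $\sigma>0$, and $\sigma<1$ when $\bar w=+\infty$. The equation $Dw=wF(w)$ is now (6) with $\kappa=\sigma/\bar w$. Solving it with $0<w<\bar w$ and integrating $D\psi=w$ from $\psi(0)=0$ gives (5). □

## REFERENCES

CATALANO, M. and LAVENANT, H. (2023). Merging rate of opinions via optimal transport on random measures. arXiv:2305.06116.

CIFARELLI, D. M. and REGAZZINI, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18** 429–442.

DOLERA, E. and FAVARO, S. (2026). On the mean and variance of the Pitman–Yor process: Cifarelli–Regazzini-type identities and inversion formulas. arXiv:2608.10215.

DYKSTRA, R. L. and LAUD, P. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.* **9** 356–367.

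FABIUS, J. (1973). Two characterizations of the Dirichlet distribution. *Ann. Statist.* **1** 583–587.

GAFFI, F., LIJOI, A. and PRÜNSTER, I. (2025). Random probability measures with fixed mean distributions. *Ann. Appl. Probab.* **35**.

HJORT, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.

JAMES, L. F., LIJOI, A. and PRÜNSTER, I. (2006). Conjugacy as a distinctive feature of the Dirichlet process. *Scand. J. Statist.* **33** 105–120.

JAMES, L. F., LIJOI, A. and PRÜNSTER, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36** 76–97.

JAMES, L. F., LIJOI, A. and PRÜNSTER, I. (2010). On the posterior distribution of classes of random means. *Bernoulli* **16** 155–180.

KALLENBERG, O. (2017). *Random Measures, Theory and Applications.* Springer, Cham.

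KOTLARSKI, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20** 69–76.

LOVÁSZ, L. and SZEGEDY, B. (2011). Finitely forcible graphons. *J. Combin. Theory Ser. B* **101** 269–301.

LUKACS, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* **26** 319–324.

NACU, S. (2006). Increments of random partitions. *Combin. Probab. Comput.* **15** 589–595.

NEWMAN, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

NUALART, D. and PECCATI, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* **33** 177–193.

PITMAN, J. (2003). Poisson–Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed* 1–34. IMS, Beachwood, OH.

PITMAN, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

REGAZZINI, E., LIJOI, A. and PRÜNSTER, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31** 560–585.

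VANDERMEULEN, R. A. and SCOTT, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* **47** 2704–2733.
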